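\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{openq}[theorem]{Open Question}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\stackrel{\rm def}{=}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\stake}{\textnormal{\textsc{stake}}}
\newcommand{\sgreedy}{\textnormal{\textsc{s-greedy}}}
\newcommand{\contract}{\textnormal{\textsc{contract}}}
\newcommand{\tb}{\hspace*{2em}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\parbox{0.93\textwidth}{#2}}\par\nopagebreak\smallskip Algorithm #1\end{center}}

\title{Optimal Expected Error for Maximum Selection, Spanning Trees\\ and Matroid Bases with Adversarial Comparators}
\author{Claude}
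\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimization with a comparator that is correct when its two inputs differ by more than $1$ and is controlled by an adversary otherwise. For maximum selection, the smallest error that can be guaranteed with probability close to one is $2$. We show that when errors are averaged, as they are in an additive objective, the right constant is $3/2$, and that a near-linear number of comparisons suffices to approach it.

For every matroid with $n$ elements and rank $r$, and every $0<\eps\le1$, we find a basis whose expected weight is within $(3/2+\eps)r$ of the maximum, using $O(n\eps^{-3}\log^2(n/\eps))$ comparisons in expectation. The values are arbitrary reals fixed in advance, and the adversary may answer adaptively. Against such an adversary, earlier sorting algorithms give a loss of $4r$ with near-linearly many comparisons, or $2r$ with $O(n^{3/2})$. For spanning trees and maximum selection we need only $O(n\eps^{-2}\log(n/\eps))$ comparisons.

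The constant $3/2$ cannot be improved, even for spanning trees of multigraphs, with a non-adaptive adversary and unlimited comparisons. On the same multigraphs $\Omega(n/\eps^2)$ comparisons are necessary, provided that $\eps$ is small and at least $(n/r)^{-1/2+\alpha}$ for a fixed $\alpha>0$.
\end{abstract}

\section{Introduction}
\subsection{General background and motivation}
A human judge, a physical measurement or a statistical test can rank two items that are far apart, but cannot be trusted when they are close. Ajtai, Feldman, Hassidim and Nelson~\cite{AFHN} modeled this by letting an adversary decide every comparison between values that differ by at most a threshold, which we normalize to $1$. Acharya, Falahatgar, Jafarpour, Orlitsky and Suresh~\cite{AFJOS} showed that $O(n\log\frac1\delta)$ comparisons find, with probability $1-\delta$, an input within $2$ of the largest of $n$, even when the adversary adapts to the queries. They applied the model to density estimation, a problem that now has sharper solutions by other methods (see~\cite{KST} and its references). The model has also been used for private hypothesis selection~\cite{GKK} and for clustering~\cite{AGS}, and near-linear sorting was obtained in~\cite{Tre}.

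The benchmark in this line of work is error $2$. The reason is a lower bound in~\cite{AFJOS}: any smaller error is exceeded with probability about $1/2$ on some input. That bound allows an algorithm to be within $1$ of the maximum half of the time and within $2$ otherwise. This matters little for one selection that must succeed. In an optimization problem, however, many selections are made and their errors add up, so the average error determines the quality of the solution.

\subsection{Optimization via pairwise comparisons}
A natural setting for optimization by comparisons is that of matroids, where the best solution depends only on the order of the values. A maximum-weight basis may be the single largest input, the $r$ largest inputs, a maximum (or, after negation, minimum) spanning tree, or the most valuable set of unit-time jobs that can meet their deadlines.

With exact comparisons one sorts the elements and picks greedily. With adversarial comparisons this passes the error of the sorting algorithm on to each of the $r$ picks. We ask how much weight must really be lost, and how many comparisons are needed to lose no more. We show that the worst-case loss is $3/2$ per basis element, and that for every matroid it can be approached with $n\operatorname{polylog}n$ comparisons against an adaptive adversary.

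\subsection{Organization}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:results} compares our results with earlier ones. Section~\ref{sec:simple} proves the lower bound $3/2$ and examines two elementary algorithms. The main algorithms, for selection and for matroids, are in Section~\ref{sec:alg}. Section~\ref{sec:tree} treats spanning trees, and Section~\ref{sec:lower} bounds the number of comparisons from below.

\section{Notations and Preliminaries}\label{sec:prelim}
There are $n\ge2$ elements with unknown real values $x_1,\dots,x_n$, fixed before the algorithm starts. A \emph{query} is a pair $\{i,j\}$, and the comparator names a winner. If $x_i>x_j+1$ the winner must be $i$. If $|x_i-x_j|\le1$ the adversary chooses. As in~\cite{AFJOS}, there are two adversaries.
\begin{itemize}
\item A \emph{non-adaptive} adversary fixes all answers in advance. It is described by a \emph{tournament} $A$, where $A_{ij}=-A_{ji}=1$ if $i$ beats $j$, and $A_{ii}=0$.
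\item An \emph{adaptive} adversary may base each answer on the values and on all earlier queries. It may answer a repeated query differently. It does not know the algorithm's future random choices.
\end{itemize}
All our algorithms work against the adaptive adversary, and all our lower bounds hold against the non-adaptive one. We count only comparisons.

The algorithm knows a matroid of rank $r\ge1$ on the elements and must output a basis $B$. Let $b_1\ge\dots\ge b_r$ be the values in a maximum-weight basis, and let
\[
\loss(B)\df\sum_{k=1}^r b_k-\sum_{e\in B}x_e .
\]
\emph{Maximum selection} is the case in which the bases are the singletons. The loss of an output $Y$ is then its \emph{error} $x^*-x_Y$, where $x^*\df\max_i x_i$.

A list is \emph{$t$-sorted} if $x_e\ge x_f-t$ whenever $e$ precedes $f$. Given an independent set $I$, an element $e\notin I$ is \emph{available} if $I\cup\{e\}$ is independent. Let $K(a)$ be the rank of $\{e:x_e\ge a\}$. By the correctness of the greedy algorithm, $b_k\ge a$ if and only if $k\le K(a)$.

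\begin{lemma}\label{lem:avail}
Let $I$ be independent with $|I|=k-1<r$. For every $a$, at least $K(a)-k+1$ available elements have value at least $a$. In particular some available element has value at least $b_k$, and the first available element of a $t$-sorted list has value at least $b_k-t$.
\end{lemma}
\begin{proof}
Take an independent set of $K(a)$ elements with values at least $a$. At most $k-1$ of them lie in the span of $I$. The other claims follow with $a=b_k$.
\end{proof}

We use three published results.
\begin{itemize}
\item[(R1)] Against the adaptive adversary, $O(N\log^2N)$ comparisons produce a $4$-sorted list of $N$ elements with probability at least $1-1/N$~\cite{Tre}.
\item[(R2)] Against the adaptive adversary, $O(n)$ comparisons select an element with expected error at most $4$~\cite[Theorem 3.8 and the remark after it]{AFHN}.
\item[(R3)] In $Q$ rounds of the $n$-armed bandit problem with adaptively chosen losses in $[0,1]$, the expected total loss of the INF algorithm exceeds that of any fixed arm by at most $\sqrt{8nQ}$~\cite{ABL}.
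\end{itemize}
We also note that merge sort always returns an $(n-1)$-sorted list. Indeed, by induction on the merges, each element of its output has beaten the next one.

\section{Previous and new results}\label{sec:results}
We know of no earlier study of matroid optimization in this model, but known results give bounds for it. By Lemma~\ref{lem:avail}, picking greedily from a $t$-sorted list loses at most $tr$. Quick-sort gives $t=2$, with $O(n\log n)$ expected comparisons if the adversary is non-adaptive~\cite{AFJOS}. Against the adaptive adversary one gets $t=2$ with $O(n^{3/2})$ comparisons~\cite{AFHN}, or $t=4$ with $O(n\log^2n)$~\cite{Tre}. For spanning trees, the selection algorithm of~\cite{AFJOS} inside Bor\r{u}vka's algorithm gives $2r$ with high probability and near-linearly many comparisons. None of these bounds is below $2r$.

Our main result, Theorem~\ref{thm:matroid}, attains expected loss $(3/2+\eps)r$ on every matroid. It also shows that the loss exceeds $(3/2+2\eps)r$ with probability at most $e^{-\eps^2r/25}+1/n$, so for large rank the constant $2$ is beaten with high probability. Lemma~\ref{lem:threehalves} shows that $3/2$ is optimal and that randomization is needed. For spanning trees and selection, Theorems~\ref{thm:stake}, \ref{thm:tree} and~\ref{thm:lower} determine the worst-case number of comparisons up to one logarithmic factor, in the range of $\eps$ covered by Theorem~\ref{thm:lower}. Table~\ref{tab} lists the bounds.

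\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|c|c|}
\hline
algorithm & problem & adversary & loss & comparisons\\ \hline
knock-out and quick-select~\cite{AFJOS} & maximum & adaptive & $2$, w.p.\ $1-\delta$ & $O(n\log\frac1\delta)$\\
quick-sort~\cite{AFJOS}, then greedy & matroid & non-adaptive & $2r$ & $O(n\log n)$\\
sorting of~\cite{AFHN}, then greedy & matroid & adaptive & $2r$ & $O(n^{3/2})$\\
sorting of~\cite{Tre}, then greedy & matroid & adaptive & $4r$, w.h.p. & $O(n\log^2n)$\\ \hline
\stake\ (Theorem~\ref{thm:stake}) & maximum & adaptive & $\frac32+\eps$ & $O(\frac n{\eps^2}\log\frac n\eps)$\\
\sgreedy\ (Theorem~\ref{thm:matroid}) & matroid & adaptive & $(\frac32+\eps)r$ & $O(\frac n{\eps^3}\log^2\frac n\eps)$\\
\contract\ (Theorem~\ref{thm:tree}) & spanning tree & adaptive & $(\frac32+\eps)r$ & $O(\frac n{\eps^2}\log\frac n\eps)$\\ \hline
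lower bound (Theorem~\ref{thm:lower}) & spanning tree & non-adaptive & $(\frac32+\eps)r$ & $\Omega(\frac n{\eps^2})$\\ \hline
\end{tabular}
\caption{The last four rows concern expected loss. For spanning trees, $n$ is the number of edges. The last row is for multigraphs and assumes $(n/r)^{-1/2+\alpha}\le\eps\le\eps_0(\alpha)$.}\label{tab}
\end{table}

We also settle the cost of meeting the lower bound of~\cite{AFJOS} on the error probability. For $1\le t<2$ and $n^{-1/2+\alpha}\le\eps\le\eps_0(\alpha)$, selection with error at most $t$ with probability $1/2-\eps$ takes $\Theta(n/\eps^2)$ comparisons against either adversary (Lemma~\ref{lem:spar} and Theorem~\ref{thm:lower}).

Our starting point comes from social choice. Every tournament $A$ has a \emph{maximal lottery}, a distribution $p$ with $Ap\le0$, and every element of its support reaches all the others in at most two wins~\cite{Fis,LLL}. An element drawn from $p$ therefore has error at most $2$, and error at most $1$ with probability at least $1/2$. Such lotteries can be approximated by multiplicative weights~\cite{GK}, by urn processes~\cite{LL,BB}, and by bandit algorithms playing each other~\cite{AKJ,DHS}. Our selection algorithm is a stochastic replicator process of the same family. Three further problems have to be solved. An adaptive adversary presents no fixed tournament. The values are unbounded, so a small chance of a bad output can ruin the expectation. Finally, running a selection on all elements for each of the $r$ picks would cost order $nr$ comparisons.

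\section{Simple results}\label{sec:simple}
\subsection{Lower bounds}
The following inputs extend the example of~\cite{AFJOS} to arbitrary tournaments. Given a tournament $A$ on $d$ elements and an element $v$, the \emph{input $(A,v)$} gives value $2$ to $v$, value $1$ to the elements that beat $v$, and value $0$ to the rest. Only the comparisons between $v$ and the zeros are forced, so $A$ is a valid comparator. An algorithm sees only $A$, and hence the law $p$ of its output does not depend on $v$. The zeros and ones have total probability $1-p_v$, and the probability of the zeros minus that of the ones is $(Ap)_v$. Thus
\begin{equation}\label{eq:identity}
\Pr(\text{error}=2)=\tfrac12\big(1-p_v+(Ap)_v\big),\qquad
\EE[\text{error}]=\tfrac32(1-p_v)+\tfrac12(Ap)_v .
\end{equation}

Let $G_{r,d}$ be a path with $r$ links, each consisting of $d$ parallel edges. It has $n=rd$ edges, and a spanning tree takes one edge from each link. We place an input $(A,v)$ on each link and add $10i$ to the values on link $i$. Comparisons between different links then carry no information.

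\begin{lemma}\label{lem:threehalves}
Let $d\ge3$ be odd. On $G_{r,d}$, every algorithm has expected loss at least $\frac32(1-\frac1d)r$ on some input, and every deterministic algorithm has loss $2r$ on some input.
\end{lemma}
\begin{proof}
On each link use a tournament in which every element has $(d-1)/2$ wins. Then $\sum_v(Ap)_v=0$ for every $p$. Choosing each $v$ uniformly and applying~\eqref{eq:identity} gives the first claim. For the second, choose each $v$ to be an element that beats the output on its link.
\end{proof}

\subsection{Two elementary algorithms}
\subsubsection{Selection with error two}
The standard algorithms with error $2$ are no better on average than in the worst case.

\begin{example}
Take one $2$, $\lfloor\sqrt n\rfloor$ zeros, and ones for the remaining values. Let the zeros beat the ones, let the ones beat the $2$, and let each one beat about half of the other ones. For large $n$ the element with the most wins is a zero. In quick-select, which repeatedly keeps the elements that beat a random pivot, the first pivot is a one with probability $1-o(1)$. The $2$ is then discarded, and the output is again a zero.
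\end{example}

\subsubsection{Two bandit players}
We next apply the sparring idea of~\cite{AKJ,DHS}. In each of $Q$ rounds, two independent copies of INF each choose an element, and the two are compared. The losing copy has loss $1$ and the other has loss $0$. If they choose the same element, both have loss $1/2$. The output is one of the $2Q$ choices, taken uniformly.

\begin{lemma}\label{lem:spar}
Against the adaptive adversary, the output has error at most $1$ with probability at least $\frac12-\sqrt{8n/Q}$.
\end{lemma}
\begin{proof}
The losses of the two copies add up to $Q$. Had a copy played a maximum element in some round, its loss would have been $0$ unless the other copy chose an element of error at most $1$. If $Z$ of the $2Q$ choices have error at most $1$, then (R3) applied to both copies gives $Q\le\EE Z+2\sqrt{8nQ}$.
\end{proof}
The lemma says nothing about the other half of the outputs, so it gives no bound on the expected error.

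\section{Algorithms}\label{sec:alg}
We give two algorithms.
\begin{itemize}
\item The {\bf stake tournament} selects an element with expected error close to $3/2$.
\item {\bf Sampled greedy} builds a basis by running the stake tournament on $r$ sets of near-linear total size.
\end{itemize}

\subsection{Stake tournament}
Each element $i$ holds a weight $w_i>0$, and the weights sum to $1$. In every round a random pair is compared and the loser pays the winner. The probability of a pair times its stake is proportional to $w_iw_j$. Both factors are symmetric in $i$ and $j$, so there is no pivot for the adversary to single out. The algorithm also keeps a set $C$ of elements that are connected to every other element by a chain of wins, and it outputs only from $C$.

\algbox{\stake\ - Stake tournament}{
\textbf{input:} $n$ elements, $0<\eta\le\frac18$, $N\ge n/\eta$ \quad (if $n=1$, output the only element)\\
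\tb $\kappa=\eta/(n-1)$, \ $t_0=\lceil 40\ln N/\kappa\rceil$, \ $T=\lceil t_0/\eta\rceil$, \ $w_i=1/n$ for all $i$\\
\tb scan the elements, keeping the winner of each comparison; let $C=\{$the last winner$\}$\\
\tb \textbf{for} $t=0,\dots,T-1$\\
\tb\tb draw an unordered pair $\{i,j\}$ with probability $(w_i+w_j)/(n-1)$ and compare it\\
\tb\tb move weight $\eta\,w_iw_j/(w_i+w_j)$ from the loser to the winner\\
\tb\tb \textbf{if} the loser is in $C$, add the winner to $C$\\
\tb \textbf{end for}\\
\tb choose $t$ uniformly from $\{t_0,\dots,T-1\}$ and restore $w$ and $C$ to their state before round $t$\\
\textbf{output:} an element $Y\in C$, drawn with probability proportional to its weight}

\begin{theorem}\label{thm:stake}
\stake\ makes $O(n\eta^{-2}\log N)$ comparisons. Against the adaptive adversary, its error $\cal E$ is always at most $n-1$, and
\[
\Pr({\cal E}>1)\le\tfrac12+3\eta,\qquad \Pr({\cal E}>2)\le5\eta,\qquad \Pr({\cal E}>3)\le N^{-2}.
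\]
Consequently $\EE[{\cal E}]\le\frac32+9\eta$.
\end{theorem}

We first analyze one round. Write $w(S)=\sum_{i\in S}w_i$, let primes denote the state after the round, and let $\EE_t$ be expectation given everything before round $t$. Let $a_{ij}=-a_{ji}\in[-1,1]$ be the expected result for $i$ if $\{i,j\}$ is queried in this round, where a win counts $1$ and a loss $-1$. These numbers may change between rounds, but $a_{ij}=1$ whenever $x_i>x_j+1$. For every nonempty set $S$,
\begin{equation}\label{eq:drift}
\EE_t\,\frac{w'(S)}{w(S)}=1+\kappa\sigma(S),\qquad\text{where}\quad
\sigma(S)\df\frac1{w(S)}\sum_{i\in S,\,j\notin S}w_iw_ja_{ij}.
\end{equation}
Fix an element $v$ of value $x^*$ and write $\sigma_v=\sigma(\{v\})$. The relative change $\delta=w_v'/w_v-1$ satisfies $|\delta|\le\eta$ and $\EE_t|\delta|\le\kappa$, so $\EE_t\delta^2\le\kappa\eta$. Since $\ln(1+\delta)\ge\delta-\delta^2$ and $1/(1+\delta)\le1-\delta+2\delta^2$,
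\begin{equation}\label{eq:v}
\EE_t\ln\frac{w_v'}{w_v}\ge\kappa(\sigma_v-\eta),\qquad
\EE_t\,\frac{w_v}{w_v'}\le1-\kappa\sigma_v+2\kappa\eta .
\end{equation}
Define the high, low and far elements by
\[
H=\{i:x_i\ge x^*-1\},\qquad L=\{i:x_i<x^*-2\},\qquad F=\{i:x_i<x^*-3\},
\]
and put $h=w(H)$ and $\ell=w(L)$. The element $v$ beats everything outside $H$, every element of $L$ loses to all of $H$, and every element of $F$ loses to everything outside $L$. Whenever the sets are nonempty, this gives
\begin{equation}\label{eq:scores}
\sigma_v\ge1-2h,\qquad \sigma(L)\le1-2h-\ell\le\sigma_v-\ell,\qquad \sigma(F)\le2\ell-1 .
\end{equation}
The term $-\ell$ in the middle bound drives the analysis. The adversary can give one low element exactly the results of $v$, but it cannot do so for all of them, because they also play each other.

A bar will denote the expected average over the states before rounds $0,\dots,T-1$. Note that $\ln N/(\kappa T)\le\eta/40$.

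\begin{lemma}\label{lem:averages}
$\bar h\ge\frac12-\eta$ and $\bar\ell\le3\eta$.
\end{lemma}
\begin{proof}
Over the whole run $\ln w_v$ increases by at most $\ln n$. By~\eqref{eq:v} and~\eqref{eq:scores}, $\kappa T(1-2\bar h-\eta)\le\ln n$, which gives the first claim.

For the second, assume $L\ne\emptyset$, and let $\Phi=\ln(\ell+\eta w_v)-\ln w_v$ and $\phi=\ell/(\ell+\eta w_v)$. Use $\ln u\le u-1$ and~\eqref{eq:drift} for the first term of $\Phi$, and~\eqref{eq:v} for the second. Then
\[
\EE_t[\Phi'-\Phi]\le\kappa\big(\phi\,\sigma(L)+(1-\phi)\sigma_v\big)-\kappa(\sigma_v-\eta)
\le\kappa(\eta-\phi\ell)\le\kappa(2\eta-\ell),
\]
where the last step uses $\phi\ell\ge\ell^2/(\ell+\eta)\ge\ell-\eta$. Initially $\Phi\le\ln n$, and always $\Phi\ge\ln\eta$. Hence $\kappa T(\bar\ell-2\eta)\le\ln(n/\eta)\le\ln N$.
\end{proof}

The weight of the far elements decays exponentially.

\begin{lemma}\label{lem:far}
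Before any round $t\ge t_0$, $\EE\,w(F)\le N^{-3}$.
\end{lemma}
\begin{proof}
Assume $F\ne\emptyset$ and let $\Psi=w(F)^{1/5}\,w(L)^{2/5}\,w_v^{-2/5}$. By the weighted AM--GM inequality and \eqref{eq:drift}--\eqref{eq:scores},
\begin{align*}
\EE_t\frac{\Psi'}{\Psi}
&\le\EE_t\left[\frac15\,\frac{w'(F)}{w(F)}+\frac25\,\frac{w'(L)}{w(L)}+\frac25\,\frac{w_v}{w_v'}\right]\\
&\le1+\frac\kappa5\big(\sigma(F)+2\sigma(L)-2\sigma_v+4\eta\big)
\le1+\frac\kappa5(4\eta-1)\le1-\frac\kappa{10}.
\end{align*}
Initially $\Psi\le n$. Since $F\subseteq L$, we always have $\Psi\ge w(F)^{3/5}\ge w(F)$. Therefore $\EE\,w(F)\le ne^{-\kappa t/10}\le nN^{-4}$.
\end{proof}

The next lemma shows that restricting the output to $C$ costs little.

\begin{lemma}\label{lem:cert}
Let $c=w(C)$. Then always $c\ge1/n$, and $\bar c\ge1-\eta$. Every element of $C$ has error at most $n-1$.
\end{lemma}
\begin{proof}
A comparison inside $C$, or outside $C$, leaves $c$ unchanged. Suppose $i\in C$ meets $j\notin C$. If $i$ wins, $c$ grows by the stake. If $j$ wins, it joins $C$, and $c$ grows by $w_j$, which exceeds the stake. So $c$ never decreases. The stake in such a comparison is at most $c$, and $\ln(1+u)\ge u/2$ on $[0,1]$. Hence
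\[
\EE_t\ln\frac{c'}c\ge\frac\kappa{2c}\sum_{i\in C,\,j\notin C}w_iw_j=\frac\kappa2(1-c).
\]
Summing gives $\kappa T(1-\bar c)\le2\ln n$, and so $\bar c\ge1-\eta$.

The first element of $C$ reaches every element by a chain of wins, and each new member inherits this property. A shortest chain to $v$ has at most $n-1$ wins, and a winner is never more than $1$ below the loser.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stake}]
There are $n-1+T=O(n\eta^{-2}\log N)$ comparisons. Consider an ideal output, drawn from the weights $w$ before a uniform round in $\{0,\dots,T-1\}$. Restricting it to $C$ changes its law by at most $1-\bar c\le\eta$ in total variation. Omitting the first $t_0$ rounds changes it by at most $t_0/T\le\eta$ more. By Lemma~\ref{lem:averages},
\[
\Pr({\cal E}>1)\le1-\bar h+2\eta\le\tfrac12+3\eta,\qquad \Pr({\cal E}>2)\le\bar\ell+2\eta\le5\eta .
\]
Given the restored state, $Y\in F$ has probability at most $w(F)/c\le n\,w(F)$. Lemma~\ref{lem:far} then gives $\Pr({\cal E}>3)\le N^{-2}$. Finally ${\cal E}\le n-1$ by Lemma~\ref{lem:cert}, so
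\[
\EE[{\cal E}]\le1+\Pr({\cal E}>1)+\Pr({\cal E}>2)+n\Pr({\cal E}>3)\le\tfrac32+9\eta.\qedhere
\]
\end{proof}

\subsection{Sampled greedy}
To save comparisons we run \stake\ on a sample of the available elements. Sampling within a greedy algorithm is familiar from submodular maximization~\cite{MBK}. A uniform sample does not work here, since missing one element can cost an unbounded amount.

Instead we sort coarsely and give each element a \emph{due step}, the rank of the list up to that element. An element is sampled with probability inversely proportional to the distance between the current step and its due step. It therefore takes part in only logarithmically many selections. The sample may well miss the best available element, but it only has to compete with $b_k$.

\algbox{\sgreedy\ - Sampled greedy}{
\textbf{input:} a matroid of rank $r$ on $n$ elements, $0<\eps\le1$\\
\tb $\eta=\eps/27$, \ $s=36/\eps$, \ $N=\lceil n/\eta\rceil$, \ $I=\emptyset$\\
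\tb add $N-n$ dummies of very low value, sort by (R1), and delete the dummies; call the list $\Pi$\\
\tb let $\Pi'$ be the output of merge sort on the $n$ elements\\
\tb for each $e$, let $\tau(e)$ be the rank of the prefix of $\Pi$ that ends with $e$\\
\tb \textbf{for} $k=1,\dots,r$\\
\tb\tb put each available $e$ in $S_k$ independently with probability $s/\max\{s,|k-\tau(e)|\}$\\
\tb\tb add to $S_k$ the first available element of $\Pi$ and that of $\Pi'$\\
\tb\tb $e_k\leftarrow\stake(S_k,\eta,N)$, \ $I\leftarrow I\cup\{e_k\}$\\
\tb \textbf{end for}\\
\textbf{output:} $I$}

Let $m_k$ be the largest value in $S_k$, and let $g_k\df\max\{b_k-m_k,0\}$ be the shortfall of the sample.

\begin{lemma}\label{lem:shortfall}
There are numbers $\hat g_k$, depending only on the input and $s$, with $\sum_k\hat g_k\le12r/s$ and the following property. Given any history before step $k$ in which $\Pi$ is $4$-sorted, $g_k\le4$, and the conditional expectation of $g_k$ is at most $\hat g_k$.
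\end{lemma}
\begin{proof}
The bound $g_k\le4$ follows from Lemma~\ref{lem:avail}. So, conditionally on the history,
\[
\EE\,g_k=\int_{b_k-4}^{b_k}\Pr(m_k<a)\,da .
\]
Let $\Lambda(a)\df K(a-4)-K(a+8)$, and fix $a\in(b_k-4,b_k]$. Then $K(a+8)<k\le K(a)\le K(a-4)$, and in particular $\Lambda(a)\ge1$. There are two cases.
\begin{itemize}
\item Some available element has value at least $a+4$. Then the first available element of $\Pi$ has value at least $a$, so $m_k\ge a$.
\item No available element has value at least $a+4$. By Lemma~\ref{lem:avail}, at least $K(a)-k+1$ available elements have values in $[a,a+4)$. Let $e$ be one of them. In $\Pi$, every element of value at least $a+8$ precedes $e$, and everything before $e$ has value at least $a-4$. Hence $K(a+8)\le\tau(e)\le K(a-4)$, and so $|k-\tau(e)|\le\Lambda(a)$. Thus $e$ is sampled with probability at least $\min\{1,s/\Lambda(a)\}$.
\end{itemize}
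In both cases
\[
\Pr(m_k<a)\le\exp\left(-\frac{(K(a)-k+1)\,s}{\Lambda(a)}\right).
\]
Let $\hat g_k$ be the integral of the right side over $(b_k-4,b_k]$. For a fixed $a$, the numbers $K(a)-k+1$ that occur are distinct positive integers, and $\sum_{j\ge1}e^{-js/\Lambda}\le\Lambda/s$. Therefore
\[
\sum_{k=1}^r\hat g_k\le\frac1s\int_{-\infty}^{\infty}\Lambda(a)\,da=\frac{12r}s,
\]
because $\Lambda(a)$ counts the indices $k$ with $a-4\le b_k<a+8$.
\end{proof}

\begin{theorem}\label{thm:matroid}
For every matroid and every $0<\eps\le1$, against the adaptive adversary, \sgreedy\ makes $O(n\eps^{-3}\log^2(n/\eps))$ comparisons in expectation and outputs a basis $B$ with
\[
\EE\loss(B)\le\left(\tfrac32+\eps\right)r
\qquad\text{and}\qquad
\Pr\Big(\loss(B)>\left(\tfrac32+2\eps\right)r\Big)\le e^{-\eps^2r/25}+\frac1n .
\]
\end{theorem}
\begin{proof}
Each $e_k$ is available when it is chosen, so the output is a basis. The two sorts take $O(N\log^2N)$ comparisons. Whatever $\Pi$ is,
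\[
\EE\sum_k|S_k|\le2r+n\Big(1+2\sum_{j=1}^r\frac sj\Big)=O(ns\log n).
\]
Step $k$ takes $O(|S_k|\eta^{-2}\log N)$ comparisons, and the bound on the total follows.

Let ${\cal E}_k=m_k-x_{e_k}$, so that $\loss(B)\le\sum_k(g_k+{\cal E}_k)$. By Theorem~\ref{thm:stake}, given $S_k$ and the earlier history, ${\cal E}_k$ has expectation at most $\frac32+\frac\eps3$. The list $\Pi$ fails to be $4$-sorted with probability at most $1/N$, and even then $g_k\le n-1$ because of $\Pi'$. By Lemma~\ref{lem:shortfall},
\[
\EE\loss(B)\le\Big(\frac32+\frac\eps3\Big)r+\frac{12r}s+\frac{nr}N\le\Big(\frac32+\eps\Big)r .
\]

For the tail bound, condition on a $4$-sorted $\Pi$. The variables $Z_k=g_k+\min\{{\cal E}_k,3\}$ lie in $[0,7]$, and their conditional expectations sum to at most $(\frac32+\eps)r$. By the Azuma--Hoeffding inequality, $\sum_kZ_k>(\frac32+2\eps)r$ has probability at most $e^{-2\eps^2r/49}$. The probability that $\Pi$ is not $4$-sorted, or that some ${\cal E}_k$ exceeds $3$, is at most $1/N+r/N^2\le1/n$.
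\end{proof}

\section{Application to spanning trees}\label{sec:tree}
In a graph, neither sorting nor sampling is needed, because the cuts around disjoint components contain each edge at most twice. We follow Bor\r{u}vka's algorithm~\cite{Bor}. Later phases choose fewer edges and can afford less accuracy.

\algbox{\contract\ - Spanning tree by contraction}{
\textbf{input:} a connected multigraph with $n$ edges and $r+1$ vertices, $0<\eps\le1$\\
\tb \textbf{for} phases $i=0,1,\dots$, until one vertex remains\\
\tb\tb $\eta_i=(3/2)^i\,\eps/80$\\
\tb\tb \textbf{while} some vertex $u$ has not taken part in a contraction in this phase\\
\tb\tb\tb let $S$ be the set of edges between $u$ and other vertices\\
\tb\tb\tb \textbf{if} $\eta_i\le\frac18$, let $e=\stake(S,\eta_i,\lceil n/\eta_0\rceil)$, \textbf{else} select $e\in S$ by (R2)\\
\tb\tb\tb contract $e$; the merged vertex counts as having taken part\\
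\textbf{output:} the contracted edges}

\begin{theorem}\label{thm:tree}
Against the adaptive adversary, \contract\ makes $O(n\eps^{-2}\log(n/\eps))$ comparisons and outputs a spanning tree with expected loss at most $(\frac32+\eps)r$.
\end{theorem}
\begin{proof}
Each phase at least halves the number of vertices. So there are $O(\log n)$ phases, and phase $i$ contracts at most $r/2^i$ edges. The sets $S$ of one phase have total size at most $2n$. The calls to \stake\ therefore cost $O(n\log(n/\eps)\sum_i\eta_i^{-2})$, and the calls to (R2) cost $O(n\log n)$.

Let $\opt(G)$ be the maximum weight of a spanning tree of the current graph $G$. For $e\in S$, an optimal tree has an edge $f\in S$ that can be exchanged for $e$. Namely, $f=e$ if $e$ is in the tree, and otherwise $f$ is the other edge at $u$ on the cycle that $e$ closes. Hence $\opt(G/e)\ge\opt(G)-x_f$, and
\[
\opt(G)-\opt(G/e)-x_e\le\max_{f\in S}x_f-x_e .
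\]
The left sides sum to the loss, so the loss is at most the sum of the selection errors. A selection in phase $i$ has conditional expected error at most $\frac32+20\eta_i$. This follows from Theorem~\ref{thm:stake} if $\eta_i\le\frac18$, and from (R2) otherwise. The expected loss is thus at most $\frac32r+20\eta_0r\sum_i(3/4)^i=(\frac32+\eps)r$.
\end{proof}

\section{The number of comparisons}\label{sec:lower}
\subsection{Problem statement}
We now show that the factor $\eps^{-2}$ in Lemma~\ref{lem:spar} and Theorems~\ref{thm:stake} and~\ref{thm:tree} is necessary.

\begin{theorem}\label{thm:lower}
For every $0<\alpha<\frac12$ there are $\eps_0,c_0>0$ such that the following hold against the non-adaptive adversary whenever $d^{-1/2+\alpha}\le\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] Let $t<2$. If a selection algorithm for $d$ elements has error above $t$ with probability at most $\frac12+\eps$ on every input, then on some input it makes at least $c_0d/\eps^2$ comparisons in expectation.
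\item[(b)] Let $r\ge1$. If an algorithm for $G_{r,d}$ has expected loss at most $(\frac32+\eps)r$ on every input, then on some input it makes at least $c_0rd/\eps^2$ comparisons in expectation.
\end{enumerate}
\end{theorem}

Bounds of this order are known for related problems in which a good solution must be found with constant probability, such as linear classification~\cite{CHW}. Here only the law of the output is constrained. Hiding one element with advantage of order $\eps$ is then not enough, since an algorithm could search for it in only a fraction $O(\eps)$ of its runs. We hide about $\eps^{-2}\ln d$ such elements and show that the algorithm must learn about a constant fraction of them.

\subsection{A random tournament}
Throughout, $\eps_0$ is small in terms of $\alpha$, which makes $d\ge\eps_0^{-2}$ large. Set
\[
\gamma=100\eps,\qquad\beta=40\gamma,\qquad k=\left\lfloor\frac{\alpha\ln d}{2\beta^2}\right\rfloor,\qquad\nu=\frac k2,\qquad\rho=\frac\nu d .
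\]
As $\eps_0\to0$, we have $\beta\to0$, $\rho\to0$, $\eps\nu\to\infty$ and $\nu/\ln d\to\infty$. Also $\gamma^2\nu/\ln d\ge\alpha/12800$.

Assign each pair to one of its two members, its \emph{owner}, so that each element owns $\lfloor\frac{d-1}2\rfloor$ or $\lceil\frac{d-1}2\rceil$ pairs. Let $\theta_1,\dots,\theta_d$ be independent Bernoulli$(\rho)$ variables, and call $D=\{j:\theta_j=1\}$ the set of \emph{strong} elements. Given $\theta$, the pairs are decided independently, and the owner $j$ wins with probability $(1+\gamma\theta_j)/2$.

For an element $x$, let $D_x^{+}$ be the set of strong $j\neq x$ that own $\{j,x\}$, and let $D_x^{-}$ be the set of the other strong $j\neq x$. Call $(\theta,A)$ \emph{typical} if both of the following hold.
\begin{itemize}
\item[(T1)] For every $x$, both $|D_x^+|$ and $|D_x^-|$ lie in $[\nu/3,2\nu/3]$. In particular $|D|\le k$.
\item[(T2)] For every distribution $p$ that gives mass more than $\frac1{10}$ to some set of at most $k$ elements, at least $1/\eps$ elements $v$ have $(Ap)_v>5\eps$.
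\end{itemize}
The next two lemmas are proved in Appendices~\ref{app:typical} and~\ref{app:noise}.

\begin{lemma}\label{lem:typical}
$(\theta,A)$ is typical with probability at least $1-2/d^2$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $W_x\df\sum_{j\in D}\big(A_{jx}-\EE[A_{jx}\mid\theta]\big)$. If an algorithm makes $Q$ comparisons in expectation on the random tournament and outputs $X$, then
\[
-\EE\,W_X\le16\sqrt{\nu\big(\rho+2\gamma\sqrt{Q/d}\big)\ln d}.
\]
\end{lemma}

Together they give the main step.

\begin{lemma}\label{lem:core}
Suppose that on every tournament $A$ the output law $p$ of an algorithm satisfies $(Ap)_v\le2\eps+3p_v$ for all $v$. Then on the random tournament it makes at least $c_1d/\eps^2$ comparisons in expectation, where $c_1>0$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
Given $(\theta,A)$, the output $X$ has law $p$. Summing the hypothesis over $D$,
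\begin{equation}\label{eq:upper}
\EE\sum_{j\in D}A_{jX}\le2\eps\nu+3\le3\eps\nu .
\end{equation}
On the other hand,
\begin{equation}\label{eq:split}
\sum_{j\in D}A_{jX}=\gamma\big(|D_X^+|-\theta_X|D_X^-|\big)+W_X .
\end{equation}
Fewer than $1/\eps$ elements have $p_v>\eps$, so fewer than $1/\eps$ have $(Ap)_v>5\eps$. For typical $(\theta,A)$, (T1) and (T2) therefore give $p(D)\le\frac1{10}$. The first term on the right of~\eqref{eq:split} then has conditional expectation at least $\gamma\nu(\frac13-\frac1{15})=\frac4{15}\gamma\nu$. This term is always at least $-\gamma d$, so by Lemma~\ref{lem:typical} its expectation is at least $\gamma\nu/4$.

By~\eqref{eq:upper}, $-\EE\,W_X\ge\gamma\nu/4-3\eps\nu\ge\gamma\nu/5$. Lemma~\ref{lem:noise} now gives
\[
\rho+2\gamma\sqrt{Q/d}\ge\frac{\gamma^2\nu}{6400\ln d}\ge\frac{\alpha}{10^{8}} .
\]
For small $\eps_0$, $\rho$ is less than half of the right side, and the claim follows.
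\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) By~\eqref{eq:identity}, the algorithm satisfies $(Ap)_v\le2\eps+p_v$, so Lemma~\ref{lem:core} applies.

(b) Use the construction with $\eps'=2\eps$ in place of $\eps$, so that $\gamma=200\eps$. Put $Q_0=c_1d/\eps'^2$ and $\lambda=3\gamma/Q_0$. We claim that there is a distribution on the inputs $(A,v)$ under which every selection algorithm has
\begin{equation}\label{eq:lagrange}
\EE[\text{error}]+\lambda\,\EE[\text{comparisons}]\ge\tfrac32+\eps' .
\end{equation}
There are finitely many such inputs, and finitely many deterministic algorithms that never repeat a query. If the claim fails, the minimax theorem gives a randomized algorithm for which the left side of~\eqref{eq:lagrange} is below $\frac32+\eps'$ on every $(A,v)$. By~\eqref{eq:identity} it satisfies the hypothesis of Lemma~\ref{lem:core}, so it makes at least $Q_0$ comparisons in expectation on the random tournament.

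Draw $A$ from that distribution and $v$ uniformly. Given $\theta$, the entries of each row are independent with means at most $\gamma$, so
\[
\EE(Ap)_v\ge-\frac1d\,\EE\max_i\sum_jA_{ij}\ge-\gamma-\sqrt{2\ln d/d}\ge-2\gamma .
\]
By~\eqref{eq:identity}, the left side of~\eqref{eq:lagrange} is then at least $\frac32-\frac3{2d}-\gamma+3\gamma>\frac32+\eps'$. This contradiction proves the claim.

Now place independent inputs from the distribution in the claim on the $r$ links of $G_{r,d}$. Restricted to one link, with the other links simulated, an algorithm is a randomized selection algorithm. Summing~\eqref{eq:lagrange} over the links gives
\[
\EE[\loss]+\lambda\,\EE[\text{comparisons}]\ge\left(\tfrac32+2\eps\right)r .
\]
The expected number of comparisons is therefore at least $\eps r/\lambda=rQ_0/600$.
\end{proof}

Our bounds on the number of comparisons leave a logarithmic factor for spanning trees, and a further factor of about $1/\eps$ for general matroids.

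\begin{openq}
Do $O(n/\eps^2)$ comparisons suffice for a spanning tree with expected loss $(\frac32+\eps)r$? Do $n\eps^{-2}\operatorname{polylog}(n/\eps)$ comparisons suffice for every matroid?
\end{openq}

\begin{thebibliography}{AFJOS16}\small
\bibitem[ABL14]{ABL} J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.
\bibitem[AFHN15]{AFHN} M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. \emph{ACM Transactions on Algorithms}, 12(2), 2015. arXiv:1501.02911.
\bibitem[AFJOS16]{AFJOS} J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky and A. T. Suresh. Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016.
\bibitem[AGS21]{AGS} R. Addanki, S. Galhotra and B. Saha. How to design robust algorithms using noisy comparison oracle. arXiv:2105.05782, 2021.
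\bibitem[AKJ14]{AKJ} N. Ailon, Z. Karnin and T. Joachims. Reducing dueling bandits to cardinal bandits. In \emph{ICML}, 2014.
\bibitem[Alt94]{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.
\bibitem[BB24]{BB} F. Brandl and F. Brandt. A natural adaptive process for collective decision-making. \emph{Theoretical Economics}, 19, 2024.
\bibitem[Bor26]{Bor} O. Bor\r{u}vka. O jist\'em probl\'emu minim\'aln\'im. \emph{Pr\'ace Moravsk\'e P\v{r}\'irodov\v{e}deck\'e Spole\v{c}nosti}, 3, 1926.
\bibitem[CHW12]{CHW} K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. \emph{Journal of the ACM}, 59(5), 2012. arXiv:1010.4408.
\bibitem[DHS$^+$15]{DHS} M. Dud\'ik, K. Hofmann, R. E. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. In \emph{COLT}, 2015.
\bibitem[Fis84]{Fis} P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51(4), 1984.
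\bibitem[GK95]{GK} M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 18(2), 1995.
\bibitem[GKK$^+$20]{GKK} S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. In \emph{COLT}, 2020. arXiv:2002.09465.
\bibitem[KST26]{KST} S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
\bibitem[LL17]{LL} B. Laslier and J.-F. Laslier. Reinforcement learning from comparisons: three alternatives are enough, two are not. \emph{Annals of Applied Probability}, 27(5), 2017.
\bibitem[LLL93]{LLL} G. Laffond, J.-F. Laslier and M. Le Breton. The bipartisan set of a tournament game. \emph{Games and Economic Behavior}, 5(1), 1993.
\bibitem[LY94]{LY} R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.
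\bibitem[MBK$^+$15]{MBK} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak and A. Krause. Lazier than lazy greedy. In \emph{AAAI}, 2015.
\bibitem[Tre24]{Tre} C. Trevisan. Sorting and selection in rounds with adversarial comparisons. In \emph{SODA}, 2024. arXiv:2310.09483.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}
Each count in (T1) is binomial with mean between $0.49\nu$ and $0.5\nu$. Since $\nu/\ln d$ is large, the Chernoff bound shows that (T1) fails with probability at most $d^{-2}$. For (T2) we need a lower bound on a tail probability.

\begin{lemma}\label{lem:tilt}
Let $\xi_i$ be independent signs with means in $[-\gamma,\gamma]$. Let $q$ be a distribution with $q(S)\ge\frac1{20}$ for some set $S$ with $|S|\le k$. Then $\Pr(\sum_iq_i\xi_i\ge\gamma)\ge d^{-\alpha}/144$.
\end{lemma}
\begin{proof}
Let $P$ be the law of the signs, and let $P'$ be the product law in which the means on $S$ are raised by $\beta$. Under $P'$ the sum has mean at least $\beta/20-\gamma=\gamma$.

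A sign with mean $m$ has kurtosis $(1+3m^2)/(1-m^2)$, which is at most $3$ for $|m|\le\frac12$. So under $P'$ the centered sum $Z$ satisfies $\EE Z^4\le3(\EE Z^2)^2$. H\"older's inequality gives $\EE|Z|\ge(\EE Z^2/3)^{1/2}$, while
\[
\tfrac12\,\EE|Z|=\EE\max\{Z,0\}\le\big(P'(Z>0)\,\EE Z^2\big)^{1/2}.
\]
Thus $P'(Z>0)\ge\frac1{12}$. Finally $\EE_P(dP'/dP)^2\le(1+2\beta^2)^k\le d^\alpha$, and the Cauchy--Schwarz inequality gives $P(Z>0)\ge d^{-\alpha}/144$.
\end{proof}

Fix $\theta$ and let $J=\lceil8\eps^{-2}\ln d\rceil=O(d^{1-2\alpha}\ln d)$, so that $J\le d/2$. Let $q$ be the empirical distribution of a fixed $J$-tuple of elements, and suppose it gives mass at least $\frac1{20}$ to some set of at most $k$ elements. For $v$ outside the support of $q$, the sums $(Aq)_v$ involve disjoint sets of pairs and are independent. By Lemma~\ref{lem:tilt} and the Chernoff bound, at least $d^{1-\alpha}/576\ge1/\eps$ of them are at least $\gamma$, except with probability $\exp(-d^{1-\alpha}/2304)$. There are $d^J=\exp(O(d^{1-2\alpha}\ln^2d))$ tuples. So with probability at least $1-d^{-2}$, this conclusion holds for all such $q$.

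Now let $p(S)>\frac1{10}$ with $|S|\le k$. Following~\cite{Alt,LY}, draw $J$ elements independently from $p$. By Hoeffding's inequality, with positive probability their empirical distribution $q$ has $q(S)\ge\frac1{20}$ and $|(Aq)_v-(Ap)_v|\le\eps$ for all $v$. Hence at least $1/\eps$ elements have $(Ap)_v\ge\gamma-\eps>5\eps$. This proves (T2).\qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
We may assume that no query is repeated. Let ${\cal T}_t$ consist of the algorithm's random bits and its first $t$ answers, frozen once it stops, and let $\cal T$ be the final transcript.

\paragraph{Posteriors.}
Let $R_j=\prod_i(1+\gamma A_{ji})$, where the product is over the queried pairs $\{j,i\}$ owned by $j$. The likelihood of the transcript given $\theta$ is proportional to $\prod_jR_j^{\theta_j}$. So the $\theta_j$ remain independent given ${\cal T}_t$. Given $({\cal T}_t,\theta)$, the unqueried pairs keep their original law.

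Let $\pi_j(t)=\Pr(\theta_j=1\mid{\cal T}_t)$. This is a martingale that starts at $\rho$. Write $\pi_j$ for its final value and $\pi_j^*$ for its maximum. Suppose that query $t$ is owned by $j$ and has result $\xi=\pm1$ for $j$. Then only the posterior of $j$ changes, and it changes by
\[
\frac{\xi\,\zeta_t}{1+\gamma\xi\,\pi_j(t-1)},\qquad\text{where}\quad\zeta_t\df\gamma\,\pi_j(t-1)\big(1-\pi_j(t-1)\big).
\]
The size of this change is between $\zeta_t/2$ and $2\zeta_t$. Define $V=16\sum_t\zeta_t^2+16\sum_j(\pi_j^*)^2$. The orthogonality of martingale increments bounds the first sum and Doob's inequality bounds the second, giving
\begin{equation}\label{eq:V}
\EE V\le128\sum_j\EE\,\pi_j^2 .
\end{equation}

\paragraph{Choosing the output.}
For each $x$ consider the martingale $M_x(t)=\EE[W_x\mid{\cal T}_t,\theta_x]$, with final value $M_x$. Unqueried pairs contribute nothing to it, so
\[
M_x(t)=\sum_{j:\ \{j,x\}\text{ queried by time }t}\pi_j(t)\,U_{jx},\qquad
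U_{jx}=\begin{cases}A_{jx}-\gamma&\text{if $j$ owns }\{j,x\},\\ A_{jx}+\gamma\theta_x&\text{if $x$ owns }\{j,x\}.\end{cases}
\]
Here $M_x(0)=0$ and $|U_{jx}|\le2$. If query $t$ does not involve $x$, it changes $M_x(t)$ by at most $4\zeta_t$. If it is $\{j,x\}$, it adds one term, of size at most $4\pi_j(t-1)$. These bounds are known before the answer is given, and their squares sum to at most $V$. By Hoeffding's lemma, for every $u>0$,
\[
\EE\exp\big(-uM_x-u^2V/2\big)\le1 .
\]
Summing over $x$ and applying Jensen's inequality gives $-u\,\EE M_X-u^2\,\EE V/2\le\ln d$. Since $X$ is determined by $\cal T$, we have $\EE\,W_X=\EE M_X$. Optimizing over $u$,
\begin{equation}\label{eq:select}
-\EE\,W_X\le\sqrt{2\,\EE[V]\ln d}.
\end{equation}

\paragraph{Information gained.}
Fix $j$. Let $P_0$ and $P_1$ be the laws of $\cal T$ given $\theta_j=0$ and $\theta_j=1$, and let $Q_j$ be the number of queried pairs owned by $j$. Then $dP_1/dP_0=R_j$. Under $P_0$, the answer to each such query is a fair sign given the past, so
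\[
\mathrm{KL}(P_0\|P_1)=-\tfrac12\ln(1-\gamma^2)\,\EE[Q_j\mid\theta_j=0]\le2\gamma^2\,\EE Q_j .
\]
By Pinsker's inequality, $\EE|\pi_j-\rho|=\rho(1-\rho)\|P_1-P_0\|_1\le2\rho\gamma\sqrt{\EE Q_j}$. Also $\EE\,\pi_j^2\le\rho^2+\EE|\pi_j-\rho|$ and $\sum_j\EE Q_j=Q$. The Cauchy--Schwarz inequality gives
\[
\sum_j\EE\,\pi_j^2\le d\rho^2+2\rho\gamma\sqrt{dQ}=\nu\big(\rho+2\gamma\sqrt{Q/d}\big).
\]
Substituting this into~\eqref{eq:V} and~\eqref{eq:select} proves the lemma.\qed

\end{document}
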